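# Optimal control problems with delay and memory: sharp rates for the turnpike property with interior decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal control problems without terminal constraints for causal, possibly nonlinear systems in Banach spaces with state and control constraints. Gugat and Lazar derived interior decay from the semigroup property, strict dissipativity and a cheap control condition. We remove the semigroup property and allow the cheap control bound to depend on the past through a nonincreasing integrable kernel $k$ of any size. Suppose that the cost is quadratic and that the forcing by the prehistory is bounded and $O(k)$. Then the integral of the squared distance to the turnpike over $[T/2,T]$ is $o(1/T)$. If $k$ is subexponential, the integral over $[t,T]$ is $O\big(k(T)^2+\int_t^Tk^2\big)$. Neither bound can be improved. For bounded delays we obtain an explicit exponential rate that is optimal under the assumptions. We verify the assumptions for classes of semilinear equations with memory, given a Hautus condition, bounded optimal values and a turnpike in the interior of the constraints.

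**Keywords:** optimal control, turnpike property, interior decay, delay, memory, fractional systems.

## 1. Introduction

The observation that optimal trajectories on long time intervals stay close to a steady state goes back to mathematical economics (Dorfman *et al.*, 1958). A recent survey is given by Trélat and Zuazua (2025). The turnpike property with interior decay is due to Gugat (2021). For problems without terminal constraints, Gugat and Lazar (2023) derive it from strict dissipativity and a cheap control condition. If that condition contains no additive constant, their main theorem gives a bound that decays faster than any power of the horizon, but not exponentially.

Exponential estimates under related assumptions are known. For discrete time, see Grimm *et al.* (2005) and Damm *et al.* (2014). Lipschitz nonlinear systems are treated by Esteve-Yagüe *et al.* (2022). Herty and Zhou (2025) deduce exponential decay from cheap control for particle systems, and Gugat *et al.* (2026) do so for gas networks. Zuyev and Trélat (2026) prove polynomial estimates for oscillating systems that are not exponentially stabilizable.

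In these works the present state contains all the information needed about the past. For bounded delays, Mammadov (2014) proves an infinite horizon turnpike theorem, and Reble *et al.* (2011) study model predictive control. Linear tracking problems with memory on a fixed interval are solved by Pandolfi (2024). Gugat and Lazar (2023) list the relation between delay and the turnpike phenomenon on large finite horizons as an open problem.

We extend their main theorem to systems with delay and memory and determine the optimal rates. We assume strict dissipativity and a weaker cheap control condition, whose bound may depend on the whole past.

- For exponentially fading memory, Theorem 1 gives an explicit exponential rate. Without memory it is the sharp form of the estimate of Gugat and Lazar. In that special case, exponential decay as such is not new.
- Theorem 2 is our main result. It shows that the optimal solutions inherit, in integral form, the polynomial or other subexponential decay of the kernel and of the prehistory forcing. No smallness of the kernel, convexity or differentiability of the problem is needed.
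- For quadratic costs, Corollary 2 gives the order $o(1/T)$ for every nonincreasing integrable kernel, if the prehistory forcing has a bounded majorant of the same kind. This order is optimal for the class.

To our knowledge, these are the first turnpike rates for systems with long memory. They cannot be obtained by adding the history to the state and applying the exponential results, since exponential decay is false in general (Example 2).

Several tools are classical. The proof of Theorem 1 is modelled on Lundberg's inequality in risk theory, where a similar distinction between light and heavy tails occurs (Embrechts and Veraverbeke, 1982). Subexponential kernels are used for uncontrolled linear Volterra equations by Appleby and Reynolds (2002). Lemma 2 combines Schur's test with Hardy's lemma. Proposition 1 follows the convolution algebra approach to stabilization (see Curtain and Zwart, 1995).

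The paper is organized as follows. Section 1.1 states the problem and Section 2 recalls the turnpike notions. Section 3 contains the results, including sufficient conditions for semilinear equations. The examples in Section 4 show sharpness and treat wave, heat and fractional equations.

### 1.1. Statement of the optimal control problem

Let $\mathcal Y$ and $\mathcal U$ be real Banach spaces. A locally square integrable control $u$ generates a strongly measurable state $y=\Phi(u)$. The initial state and the prehistory are part of $\Phi$. We only require *causality*: if two controls agree on $(0,t)$, then so do their states.

Let $F\subset\mathcal Y$, $U\subset\mathcal U$ and a steady pair $(y^{(\sigma)},u^{(\sigma)})\in F\times U$ be given. A control is *admissible* if $y(t)\in F$ and $u(t)\in U$ almost everywhere in $(0,T)$. For a continuous supply rate $\omega$ that is bounded below, put
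$$J_{(a,b)}(u)=\int_a^b\omega(y(t),u(t))\,dt .$$
We consider the problem
$$P(T):\qquad \min J_{(0,T)}(u)\quad\text{over all admissible }u. \tag{1}$$
Throughout, we assume that a solution with finite value $\hat v(T)$ exists, and $(\hat y,\hat u)$ denotes any optimal pair.

**Lemma 1.** *If $u$ is admissible and $u=\hat u$ on $(0,t)$, then $J_{(t,T)}(\hat u)\le J_{(t,T)}(u)$.*

*Proof.* By causality, $J_{(0,t)}(u)=J_{(0,t)}(\hat u)$. Subtract this number from both sides of $J_{(0,T)}(\hat u)\le J_{(0,T)}(u)$. ■

Functions are extended by zero to negative times, and $*$ denotes convolution. The letters $C$ and $c$ stand for positive constants that do not depend on $t$ and $T$.

## 2. Strict dissipativity and the turnpike property with interior decay

Let $\alpha:[0,\infty)\to[0,\infty)$ be continuous and strictly increasing with $\alpha(0)=0$. Define
$$\upsilon(t)=\alpha\big(\|\hat y(t)-y^{(\sigma)}\|+\|\hat u(t)-u^{(\sigma)}\|\big),\qquad A(t)=\int_t^T\upsilon(s)\,ds. \tag{2}$$

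**Definition 1.** The problems $P(T)$ have the *turnpike property with interior decay* if there is $\theta\in(0,1/2)$ such that $A(\theta T)\le C/T$ for all $T>0$.

This is Definition 3 of Gugat and Lazar (2023). In the next definition the storage may depend on the past.

**Definition 2.** Problem $P(T)$ is *strictly dissipative* if for every admissible $u$ there are real numbers $S_u(t)$, determined by $u|_{(0,t)}$, such that for $0\le a\le b\le T$
$$S_u(a)+J_{(a,b)}(u)\ge S_u(b)+\int_a^b\alpha\big(\|y-y^{(\sigma)}\|+\|u-u^{(\sigma)}\|\big)\,dt .$$

For the optimal pair this gives
$$A(t)\le W(t):=J_{(t,T)}(\hat u)+S_{\hat u}(t)-S_{\hat u}(T). \tag{3}$$
In particular, $\upsilon$ is integrable. We need no bound on $S$. It is restricted instead by the cheap control assumption below. In all our examples $S=0$.

## 3. Turnpike results

We assume from now on that $P(T)$ is strictly dissipative. The memory is described by three objects:

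- a nonnegative Borel measure $\mu$ on $[0,\infty)$ with $\int e^{\lambda s}\mu(ds)<\infty$ for some $\lambda>0$;
- a nonincreasing integrable kernel $k:(0,\infty)\to[0,\infty)$;
- an exponent $q\ge1$, where $q=2$ corresponds to quadratic costs.

With $z=\upsilon^{1/q}$, let
$$H_k(t)=\int_t^T\Big(\int_0^tk(r-s)\,z(s)\,ds\Big)^q dr. \tag{4}$$
This measures the forcing that the deviations before time $t$ exert after time $t$.

**Definition 3.** The *cheap control assumption with memory* holds with a number $K\ge0$ and a measurable function $\varepsilon\ge0$ if $W(0)\le K$ and
$$W(t)\le(\mu*\upsilon)(t)+H_k(t)+\varepsilon(t)\quad\text{for almost every }t\in(0,T). \tag{5}$$

The function $\varepsilon$ accounts for the prehistory. If $S=0$, then by Lemma 1 it suffices to find one admissible continuation of $\hat u|_{(0,t)}$ whose cost obeys the bound in (5).

The proofs of Theorems 1 and 2 use only the following consequence of (3) and Definition 3:
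$$A(0)\le K,\qquad A\le\mu*\upsilon+H_k+\varepsilon\quad\text{almost everywhere in }(0,T). \tag{6}$$

**Remark 1.** Let $\bar k(s)=\int_s^\infty k$. Hölder's inequality and Fubini's theorem give
$$H_k\le\|k\|_{L^1}^{q-1}\;\bar k*\upsilon . \tag{7}$$
Hence an exponentially decaying kernel can be absorbed into $\mu$.

**Theorem 1.** *Let Definition 3 hold with $k=0$. If $\lambda>0$ satisfies*
$$\lambda\int_{[0,\infty)}e^{\lambda s}\,\mu(ds)\le1, \tag{8}$$
*which is true for all small $\lambda$, then for all $t\in[0,T]$*
$$A(t)\le Ke^{-\lambda t}+\int_0^t\lambda e^{-\lambda(t-s)}\varepsilon(s)\,ds. \tag{9}$$

*Proof.* By Fubini's theorem and (8),
$$\int_0^t\lambda e^{\lambda s}(\mu*\upsilon)(s)\,ds\le\int_0^te^{\lambda s}\upsilon(s)\,ds .$$
The function $A$ is absolutely continuous with $A'=-\upsilon$. Thus (6) yields
$$e^{\lambda t}A(t)-A(0)=\int_0^te^{\lambda s}\big(\lambda A(s)-\upsilon(s)\big)\,ds\le\int_0^t\lambda e^{\lambda s}\varepsilon(s)\,ds. \qquad ■$$

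**Corollary 1.** *Under the assumptions of Theorem 2 of Gugat and Lazar (2023), with their constants $\mu_0$, $\varepsilon_0$ and initial state $y_0$,*
$$A(t)\le\mu_0\,\alpha(\|y_0-y^{(\sigma)}\|)\,e^{-t/\mu_0}+\varepsilon_0,\qquad t\in[0,T]. \tag{10}$$

*Proof.* Their Lemma 1 and their condition (19) give $W(t)\le\mu_0\alpha(\|\hat y(t)-y^{(\sigma)}\|)+\varepsilon_0$ for all $t$. Apply Theorem 1 with $\mu=\mu_0\delta_0$, $\lambda=1/\mu_0$, $\varepsilon\equiv\varepsilon_0$ and $K=\mu_0\alpha(\|y_0-y^{(\sigma)}\|)+\varepsilon_0$. ■

In their estimate (23), the interval $(0,t)$ is divided into pieces $I_0,\dots,I_n$, and $\prod_j\mu_0/|I_j|$ stands in place of $e^{-t/\mu_0}$. Since $e^{-x}\le1/(ex)$, inequality (10) implies that estimate for every $n$.

We now turn to kernels that decay more slowly than any exponential.

**Definition 4.** A nonincreasing $C^1$ function $\rho:[0,\infty)\to(0,\infty)$ is a *rate function* for $k$ if $\rho'(t)/\rho(t)\to0$ as $t\to\infty$ and
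$$\lim_{L\to\infty}\ \limsup_{t\to\infty}\ \frac1{\rho(t)}\int_L^{t-L}k(t-s)\rho(s)\,ds=0. \tag{11}$$
We call $k$ *subexponential* if it is a rate function for itself.

**Remark 2.** For $t\ge 2L$ the integral in (11) is at most
$$k(t/2)\int_L^{t/2}\rho+\rho(t/2)\int_L^\infty k .$$
So (11) holds if $\rho$ is integrable, $\rho(t/2)\le C\rho(t)$ and $k=O(\rho)$ at infinity. This covers $\rho(t)=(1+t)^{-\beta}$ with $\beta>1$. For $\beta\in(0,1)$, the same bound shows that $(1+t)^{-\beta}$ is a rate function whenever $k(t)=O(t^{-1-\beta})$.

For $\rho(t)=\exp(-(1+t)^\beta)$ with $\beta\in(0,1)$, the mean value theorem gives $\rho(t-s)\rho(s)\le\rho(t)\rho(s)^{1-\beta}$ for $s\le t/2$. Hence this $\rho$ is also a rate function if $k=O(\rho)$.

For a rate function $\rho$, put
$$R_T(t)=\rho(T)^q+\int_t^T\rho(s)^q\,ds. \tag{12}$$
Note that $R_T(0)\ge\rho(1)^q$ for every $T>0$. Our main result is the following.

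**Theorem 2.** *Let $\rho$ be a rate function for $k$. Let Definition 3 hold with*
$$K\le E\,R_T(0)+\varepsilon_0,\qquad\varepsilon(t)\le E\,R_T(t)+\varepsilon_0 \tag{13}$$
*for some $E,\varepsilon_0\ge0$. Then*
$$\int_t^T\upsilon(s)\,ds\le C\,E\,R_T(t)+2\varepsilon_0\qquad\text{for all }t\in[0,T], \tag{14}$$
*where $C$ depends only on $\mu$, $k$, $q$ and $\rho$.*

Before the proof we derive a bound that needs no regularity of $k$ beyond monotonicity.

**Corollary 2.** *Let Definition 3 hold for all $T>0$ with the same $K,\mu,k,q$ and with $\varepsilon(t)\le\int_t^T\varphi_0^q$, where $\varphi_0\ge0$ is a fixed bounded, nonincreasing and integrable function. Then for every $\theta\in(0,1)$*
$$A(\theta T)=o(T^{1-q})\qquad(T\to\infty).$$
*If $q\ge2$, the turnpike property with interior decay holds.*

*Proof.* Let $k_*(t)=k(\max\{t,1\})+\varphi_0(t)+e^{-t}$ and
$$\rho(t)=\sum_{n\ge1}\big(k_*(n-1)-k_*(n)\big)\frac{4n^2}{(n+t)^2}.$$
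The terms with $n>t$ show that $\rho\ge k_*$. Moreover,
$$\int_0^\infty\rho=4\sum_{n\ge0}k_*(n)<\infty,\qquad\rho(t/2)\le4\rho(t),\qquad|\rho'(t)|\le\frac{2\rho(t)}{1+t}.$$
By Remark 2, $\rho$ is a rate function. Condition (13) holds with $\varepsilon_0=0$ and $E=\max\{1,K\rho(1)^{-q}\}$. Since $\rho$ is monotone and integrable, $\rho(t)=o(1/t)$. Therefore
$$A(\theta T)\le CR_T(\theta T)\le C(1+T)\rho(\theta T)^q=o(T^{1-q}).$$
For bounded $T$, the estimate in Definition 1 follows from $A\le K$. ■

The difficulty in Theorem 2 is that (6) controls only the tail integrals of $z^q$, whereas $H_k$ involves a convolution of $z$. The next lemma shows that convolution preserves tail bounds with no loss of rate.

**Lemma 2.** *Let $\kappa\ge0$ and $\rho>0$ be nonincreasing with $\|\kappa\|_{L^1}\le\eta$ and $\kappa*\rho\le\eta\rho$. Let $z\ge0$ and $a,b\ge0$ satisfy $\int_t^Tz^q\le a\int_t^T\rho^q+b$ for all $t\in[0,T]$. Then*
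$$\int_t^T(\kappa*z)^q\le2\eta^q\Big(a\int_t^T\rho^q+b\Big)\qquad\text{for all }t\in[0,T].$$

*Proof.* Hölder's inequality for the measure $\kappa(r-s)\rho(s)\,ds$ gives
$$(\kappa*z)(r)^q\le\eta^{q-1}\rho(r)^{q-1}\int_0^r\kappa(r-s)\rho(s)^{1-q}z(s)^q\,ds. \tag{15}$$
Fix $t<T$. Put $\psi(s)=\eta$ for $s\in(t,T]$ and
$$\psi(s)=\rho(s)^{1-q}\int_t^T\kappa(r-s)\rho(r)^{q-1}\,dr\qquad\text{for }s\in[0,t].$$
Since $\kappa$ and $\rho$ are nonincreasing, $\psi$ is nondecreasing and $0\le\psi\le\eta$. Integrate (15) over $r\in(t,T)$, using $\rho(r)\le\rho(s)$ on the part where $s>t$. This yields
$$\int_t^T(\kappa*z)^q\le\eta^{q-1}\int_0^Tz^q\psi .$$
For $\tau\in(0,\eta)$ the set $\{\psi>\tau\}$ is an interval with right endpoint $T$. We apply the hypothesis on this interval and integrate over $\tau$, which gives
$$\int_0^Tz^q\psi\le a\int_0^T\rho^q\psi+\eta b.$$
Finally,
$$\int_0^T\rho^q\psi\le\int_t^T\rho^{q-1}\,(\kappa*\rho)+\eta\int_t^T\rho^q\le2\eta\int_t^T\rho^q. \qquad ■$$

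*Proof of Theorem 2.* Let $\eta=1/8$.

*Step 1: Splitting the kernel.* For $L>0$ let $\kappa=\min\{k,k(L)\}$ and $k_1=k-\kappa$. The norm $\|\kappa\|_{L^1}=Lk(L)+\int_L^\infty k$ tends to zero as $L\to\infty$. Fix $L$ such that $\|\kappa\|_{L^1}\le\eta/4$ and the upper limit in (11) is less than $\eta/2$.

We have $H_k\le2^{q-1}(H_{k_1}+H_\kappa)$. Thus (6) and (7) imply
$$A\le\mu_1*\upsilon+2^{q-1}H_\kappa+\varepsilon,\qquad\mu_1=\mu+2^{q-1}\|k_1\|_{L^1}^{q-1}\,\bar k_1(s)\,ds. \tag{16}$$
Since $\bar k_1$ is bounded and vanishes on $[L,\infty)$, we can fix $\lambda>0$ such that $\mu_1$ satisfies (8).

*Step 2: Shifting the rate function.* By Definition 4 there is $t_0\ge2L$ such that for all $\tau\ge t_0$
$$\int_L^{\tau-L}k(\tau-s)\rho(s)\,ds\le\frac\eta2\rho(\tau),\qquad\rho(\tau-L)\le2\rho(\tau),\qquad-q\rho'(\tau)\le\frac\lambda2\rho(\tau).$$
Let $\rho_1(t)=\rho(t+t_0)$. With $\tau=t+t_0$ we get
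$$(\kappa*\rho_1)(t)\le\int_L^\tau\kappa(\tau-s)\rho(s)\,ds\le\frac\eta2\rho(\tau)+\|\kappa\|_{L^1}\,\rho(\tau-L)\le\eta\rho_1(t).$$
So Lemma 2 applies to $\kappa$ and $\rho_1$. Define
$$p(t)=\int_t^T\rho_1^q+\frac2\lambda\rho_1(T)^q .$$
Since $\rho_1/\rho\to1$ at infinity, $C_1^{-1}p\le R_T\le C_1p$ with a constant $C_1$ that depends only on $\mu,k,q,\rho$.

Integrating $-(\rho_1^q)'\le\frac\lambda2\rho_1^q$ over $(t,T)$ gives $-p'=\rho_1^q\le\frac\lambda2p$. Hence $p(s)\le e^{\lambda(t-s)/2}p(t)$ for $s\le t$, and therefore
$$e^{-\lambda t}p(0)\le p(t),\qquad\int_0^t\lambda e^{-\lambda(t-s)}p(s)\,ds\le2p(t). \tag{17}$$

*Step 3: Absorbing the remote past.* Let $N\ge0$ be the smallest number such that $A\le Np+2\varepsilon_0$ on $[0,T]$. It is finite because $p\ge p(T)>0$. Lemma 2 with $a=N$ and $b=Np(T)+2\varepsilon_0$ gives
$$2^{q-1}H_\kappa(t)\le2^{q-1}\int_t^T(\kappa*z)^q\le(2\eta)^q\big(Np(t)+2\varepsilon_0\big)\le\frac N4p(t)+\frac{\varepsilon_0}2 .$$
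By (13) and (16), we have $A(0)\le C_1Ep(0)+\varepsilon_0$ and
$$A\le\mu_1*\upsilon+\Big(C_1E+\frac N4\Big)p+\frac32\varepsilon_0 .$$
Now (9) and (17) yield
$$A(t)\le\Big(3C_1E+\frac N2\Big)p(t)+\frac32\varepsilon_0,\qquad t\in[0,T].$$
The minimality of $N$ implies $N\le6C_1E$. This proves (14) with $C=6C_1^2$. ■

### 3.1. Semilinear equations with delay and memory

We now give conditions on the data that imply Definition 3. The steady pair is normalized to zero. Write $x=(y,u)\in\mathcal X=\mathcal Y\times\mathcal U$ with $\|x\|=\|y\|+\|u\|$. Consider the mild solution of
$$y'=\Lambda y+f(M*x+\varphi),\qquad y(0)=y_0, \tag{18}$$
where
$$(M*x)(t)=\sum_{j=0}^nM_j\,x(t-h_j)+\int_0^tM_c(t-s)x(s)\,ds,\qquad0=h_0<\dots<h_n=h .$$
Both the state and the control may be delayed. The term $\varphi$ is the forcing by the prehistory. Let $\mathcal W$ be a Banach space. We use three assumptions.

**(A1)** The operator $\Lambda$ generates a strongly continuous semigroup on $\mathcal Y$. The operators $M_j$ and $M_c(t)$ belong to $\mathcal L(\mathcal X,\mathcal W)$, $M_c$ is Bochner measurable, and $\|M_c(t)\|\le k(t)$. The map $f:\mathcal W\to\mathcal Y$ has a global Lipschitz constant $\ell$, satisfies $f(0)=0$ and has a Fréchet derivative $D$ at $0$. Finally, $\varphi\in L^2_{\rm loc}([0,\infty),\mathcal W)$.

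**(A2)** The origin is an interior point of $F\times U$. For some $c_1,c_2>0$ we have $\omega(x)\ge c_1\|x\|^2$ on $F\times U$ and $\omega(x)\le c_2\|x\|^2$ near $0$.

**(A3)** There is a strongly continuous map $G:[0,\infty)\to\mathcal L(\mathcal Y,\mathcal X)$ with $\|G(\cdot)\|\in L^1\cap L^\infty$ such that, for each $\xi\in\mathcal Y$, the pair $x=G(\cdot)\xi$ is a mild solution of $y'=\Lambda y+D(M*x)$, $y(0)=\xi$.

Assumption (A3) says that the linearization is stabilizable in open loop, with no prescribed rate. By (A2), strict dissipativity holds with $S=0$ and $\alpha(s)=c_1s^2$. We take $q=2$.

**Theorem 3.** *Assume (A1)–(A3) and $V:=\sup_T\hat v(T)<\infty$.*

1. *If $k$ and $\|\varphi\|$ decay exponentially, then $A(t)\le Ce^{-ct}$.*
2. *If $\rho$ is a rate function for $k$ and $\|\varphi\|\le C\rho$, then $A(t)\le CR_T(t)$.*
3. *If $\|\varphi\|$ has a bounded, nonincreasing and integrable majorant, then $A(\theta T)=o(1/T)$ for each $\theta\in(0,1)$.*

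*The condition $V<\infty$ follows from (A1)–(A3) if $\|y_0\|+\|\varphi\|_{L^2(0,\infty)}$ is small.*

*Proof.* Let $\gamma$ bound the $L^1$ and $L^\infty$ norms of $\|G(\cdot)\|$, and hence also its $L^2$ norm. Let $m=1+\sum_j\|M_j\|+\|k\|_{L^1}$. Choose $r_0>0$ such that the ball $\|x\|\le r_0$ lies in $F\times U$, $\omega(x)\le c_2\|x\|^2$ on this ball, and
$$\|f(w)-Dw\|\le\frac{\|w\|}{2\gamma m}\qquad\text{for }\|w\|\le mr_0 .$$
Fix $t\in[0,T)$ and put
$$b(r)=\big(M*(1_{(0,t)}\hat x)+\varphi\big)(t+r),\qquad\zeta=\|\hat y(t)\|+\ell\,\|b\|_{L^2(0,T-t)} .$$
On $[0,T-t]$ consider the equation
$$x=G(\cdot)\hat y(t)+G*d,\qquad d=f(M*x+b)-D(M*x). \tag{19}$$
Its right-hand side is a contraction in the norm $\sup_re^{-\nu r}\|x(r)\|$ for large $\nu$, so it has a continuous solution. By (A3) and Fubini's theorem, this solution satisfies
$$y'=\Lambda y+D(M*x)+d=\Lambda y+f(M*x+b),\qquad y(0)=\hat y(t),$$
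in the mild sense. Thus $\hat x|_{(0,t)}$, followed by $x(\cdot-t)$, solves (18).

Suppose that $2\gamma\zeta<r_0$. Then $\|x(0)\|<r_0$. On any interval $[0,\tau]$ on which $\|x\|\le r_0$, Young's inequality gives
$$\|d\|_{L^2}\le\ell\|b\|_{L^2}+\frac1{2\gamma}\|x\|_{L^2},\qquad\max\{\|x\|_{L^2},\|x\|_{L^\infty}\}\le\gamma\zeta+\frac12\|x\|_{L^2}.$$
So both norms of $x$ are at most $2\gamma\zeta<r_0$. By continuity this holds on all of $[0,T-t]$. The continuation is therefore admissible, and Lemma 1 gives $W(t)\le4c_2\gamma^2\zeta^2$. The case $t=0$ proves the last assertion of the theorem.

If instead $2\gamma\zeta\ge r_0$, then $W(t)\le V\le4V\gamma^2\zeta^2/r_0^2$. In both cases
$$W(t)\le C\zeta^2\le C\Big(\upsilon(t)+\int_{t-h}^t\upsilon+H_k(t)+\int_t^T\|\varphi\|^2\Big).$$
Hence Definition 3 holds with $K=V$, $\mu=C(\delta_0+1_{[0,h]}\,ds)$, a multiple of $k$, and $\varepsilon(t)=C\int_t^T\|\varphi\|^2$. Statement 1 follows from Remark 1 and Theorem 1, statement 2 from Theorem 2, and statement 3 from Corollary 2. ■

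Assumption (A3) can be checked in the frequency domain. On the complexified spaces, let $\widetilde M$ denote the Laplace transform of $M$ and put
$$\Delta(s)(y,u)=(s-\Lambda)y-D\widetilde M(s)(y,u).$$
The *Hautus condition* is
$$\Delta(s):\operatorname{dom}\Lambda\times\mathcal U\to\mathcal Y\ \text{ is onto for all }\operatorname{Re}s\ge0. \tag{20}$$

**Proposition 1.** *Let $\mathcal Y$ and $\mathcal U$ be Hilbert spaces, and assume (A1) and (A2). Then (20) implies (A3) in each of the following cases:*

*(a) the semigroup $e^{t\Lambda}$ is norm continuous for $t>0$;*

*(b) $n=0$, and for some $B\in\mathcal L(\mathcal Y,\mathcal U)$ the operator $y\mapsto\Lambda y+DM_0(y,By)$ generates an exponentially stable semigroup.*

*Conversely, let $f$ be linear, let $\varphi=0$, and let $\rho$ be an integrable rate function. If $A(t)\le C(y_0)R_T(t)$ for all $0\le t\le T$ and all $y_0$ near $0$, then (20) holds.*

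*Proof.* Let $\mathcal B$ be the class of operator-valued measures $X=X_0\delta_0+X_1(t)\,dt$ on $[0,\infty)$ with $X_1$ Bochner integrable in the operator norm. Put $\widetilde X(\infty)=X_0$. The theorem of Bochner and Phillips (1942), applied to the scalar algebra $\mathbb C\delta_0+L^1(0,\infty)$, states the following. If $\widetilde X(s)$ has a bounded right inverse for all $\operatorname{Re}s\ge0$ and for $s=\infty$, then $X*Z=I\delta_0$ for some $Z\in\mathcal B$. Operators between two different Hilbert spaces are included, by taking the direct sum with the identity of a sufficiently large Hilbert space.

We define an exponentially stable generator $\Lambda_1$ and an element $\Theta\in\mathcal B$. In case (a), let $\Lambda_1=\Lambda-aI$ with $a$ large and $\Theta=I\delta_0$. In case (b), let $\Lambda_1$ be the generator named there and $\widetilde\Theta(s)(y,u)=(y,\,By+u/(s+1))$. With $\Pi(y,u)=y$ we have
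$$\Delta(s)\widetilde\Theta(s)=(s-\Lambda_1)\Pi-\widetilde Q(s).$$
Here $Q=a\Pi\delta_0+DM$ in case (a), and $Q$ is a Bochner integrable function in case (b).

The function $e^{\cdot\Lambda_1}*Q$ is Bochner integrable. In case (a) this holds because the semigroup is, and in case (b) because the convolution is norm continuous and has an integrable norm. So $X=\Pi\delta_0-e^{\cdot\Lambda_1}*Q$ belongs to $\mathcal B$.

By (20), the range of $\widetilde X(s)$ contains $\operatorname{dom}\Lambda$. Also $y-\widetilde X(s)(y,0)\in\operatorname{dom}\Lambda$ for every $y\in\mathcal Y$. Hence $\widetilde X(s)$ is onto, as is $\widetilde X(\infty)=\Pi$. In Hilbert spaces this gives bounded right inverses, so $Z$ exists.

The function $x_1=Z*e^{\cdot\Lambda_1}\xi$ satisfies $\Pi x_1=e^{\cdot\Lambda_1}\xi+e^{\cdot\Lambda_1}*Q*x_1$. This means that $\Theta*x_1$ solves the linearized equation with initial state $\xi$. Thus the real part of $\Theta*Z*e^{\cdot\Lambda_1}$ satisfies (A3).

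For the converse, extend the optimal pairs by zero and take a weak limit point $x$ in $L^2(0,\infty)$ as $T\to\infty$. It solves the linear equation (18), and $\int_t^\infty\|x\|^2\le C\int_t^\infty\rho^2$ for all $t$. The level set argument of Lemma 2 with $\psi=1/\rho$ gives $\int\|x\|^2/\rho\le C\int\rho$. By the Cauchy–Schwarz inequality, $x\in L^1$. Since $\Lambda$ is closed, the Laplace transform yields $\Delta(s)\widetilde x(s)=y_0$ for $\operatorname{Re}s\ge0$. This holds for all small $y_0$, so (20) follows. ■

## 4. Examples

In the scalar examples we use $\omega=y^2+u^2$, $\alpha(s)=s^2/2$, $S=0$ and $q=2$, unless stated otherwise.

**Example 1.** (*The exponent in Theorem 1 is optimal*) Let $\mu\ne0$ be supported in $[0,h]$, and let $\lambda$ give equality in (8). Take $y'=-\lambda y/2$, $y(0)=1$, $U=\{0\}$ and $\alpha(s)=s^2$. Then
$$W(t)=A(t)=\frac{e^{-\lambda t}-e^{-\lambda T}}\lambda,$$
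and $(\mu*\upsilon)(t)=e^{-\lambda t}/\lambda$ for $t\ge h$. So Definition 3 holds with $k=0$, $K=1/\lambda$ and $\varepsilon=\lambda^{-1}1_{(0,h)}$, and no larger exponent is possible. For $h=0$, inequality (10) with $\varepsilon_0=0$ becomes an equality as $T\to\infty$. ♦

**Example 2.** (*Theorem 2 and Corollary 2 are optimal for $q=2$*) Let $k\ge0$ be bounded, nonincreasing and integrable. Consider
$$y'=k*y+u,\qquad y(0)=1,\qquad F=[0,\infty),\quad U=\mathbb R .$$
After time $t$, the control $u=-y-k*y$ produces the admissible state $y(r)=e^{t-r}\hat y(t)$. Its cost is at most $C(\hat y(t)^2+H_k(t))$. Thus Definition 3 holds with $K=C$, $\mu=C\delta_0$, a multiple of $k$ and $\varepsilon=0$.

For a lower bound, let $T\ge2$. The equation gives $\|\hat y'\|_{L^2(0,T)}\le C$, so $\int_0^1\hat y\ge c$. Since $\hat y\ge0$, it follows that $(k*\hat y)(r)\ge c\,k(r)$ for $r\ge1$. Multiply the equation by $\sin(\pi(r-\tau))$ and integrate by parts over $(\tau,\tau+1)\subset(1,T)$. This gives
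$$k(\tau+1)^2\le C\int_\tau^{\tau+1}\upsilon .$$
Summing over $\tau=t,t+1,\dots$, we obtain
$$A(t)\ge c\sum_{1\le j\le T-t}k(t+j)^2,\qquad1\le t\le T-1. \tag{21}$$

By (21), Remark 1 and Theorem 1, the decay is exponential if and only if $k$ decays exponentially. If $k$ is subexponential, then $k(s+1)\ge c\,k(s)$. With $\rho=k$, Theorem 2 and (21) then give
$$c\,R_T(t)\le A(t)\le C\,R_T(t),\qquad1\le t\le T-1 .$$
For $k(t)=(1+t)^{-\beta}$ with $\beta>1$, the exact order of $A(T/2)$ is $T^{1-2\beta}$.

Finally, let $\phi(T)>0$ be any function that tends to zero. Choose $4\le T_j\to\infty$ with $\sum_j\phi(T_j)^{1/4}<\infty$, and put
$$k=\sum_j\phi(T_j)^{1/4}\,T_j^{-1}\,1_{[0,T_j]} .$$
For $T=T_j$, inequality (21) gives $A(T/2)\ge c\,\phi(T)^{1/2}/T$. So $o(1/T)$ in Corollary 2 cannot be replaced by $O(\phi(T)/T)$. ♦

**Example 3.** (*Wave and heat equations*) Let $\mathcal O\subset(0,1)$ be a nonempty open interval, and let $a$ be a measurable function with $|a|\le k$. Consider
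$$w_{tt}=w_{\xi\xi}+\sin w+a*w+1_{\mathcal O}u$$
on $(0,1)$ with Dirichlet conditions. This has the form (18) with $\mathcal Y=\mathcal W=H^1_0\times L^2$, $\mathcal U=L^2(\mathcal O)$,
$$M*x=(w,\ a*w+1_{\mathcal O}u),\qquad f(w_1,w_2)=(0,\ \sin w_1+w_2).$$
The operator $-\partial_\xi^2-1$ is positive, and it is classical that $u=-w_t$ stabilizes the linearization without memory exponentially. So case (b) of Proposition 1 applies.

Condition (20) asks that $-w''+(s^2-1-\tilde a(s))w-1_{\mathcal O}u$ take every value in $L^2$. The part in $w$ has closed range. The orthogonal complement of this range is trivial or spanned by some $\sin(j\pi\xi)$, which does not vanish identically on $\mathcal O$. Hence (20) holds.

Under (A2), Theorem 3 therefore applies to all initial states with bounded optimal values, whatever the size and sign of $a$. With case (a), the same argument covers
$$w_t=w_{\xi\xi}+a_1w(t-h_1)+a*w+1_{\mathcal O}\,u(t-h_2)$$
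for arbitrary $a_1\in\mathbb R$ and arbitrary delays. ♦

**Example 4.** (*A fractional system*) Let $\beta\in(0,1)$ and $g(t)=t^{-\beta}/\Gamma(1-\beta)$. The Caputo equation $\partial_t^\beta y=u$ with initial value $1$ reads
$$(g*y)'=u+g,\qquad(g*y)(0)=0. \tag{22}$$
There are no constraints. We show that for large $T$
$$c\,T^{1-2\beta}\le A(T/2)\le C\,T^{1-2\beta}. \tag{23}$$

Let $2\le t\le T$. Take a smooth function $\chi$ with $0\le\chi\le1$ and $|\chi'|\le2$ that equals $1$ on $[0,t-1]$ and $0$ on $[t,\infty)$. If $(y,u)$ solves (22), differentiation of $g*(\chi y)$ shows that $\chi y$ is generated by
$$u_\chi(r)=\chi(r)u(r)-(1-\chi(r))g(r)+\int_0^r|g'(r-s)|\,(\chi(r)-\chi(s))\,y(s)\,ds .$$
We have $u_\chi=u$ on $(0,t-1)$. The integral is bounded in modulus by $C\int_0^{\min\{r,t\}}k(r-s)|y(s)|\,ds$, where $k(s)=\min\{s^{-\beta},s^{-1-\beta}\}$. Lemma 1 at time $t-1$ gives
$$A(t)\le C\int_{t-1}^t\upsilon+C\int_{t-1}^Tg^2+C\int_{t-1}^T\Big(\int_0^{\min\{r,t\}}k(r-s)z(s)\,ds\Big)^2dr .$$
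For $r\in(t-1,t)$, split the inner integral at $s=t-2$. Use Young's inequality for $s>t-2$, and $k(r-s)\le4k(r+1-s)$ for $s<t-2$. With $\rho(s)=(1+s)^{-\beta}$ we obtain
$$A(t)\le C\int_{t-2}^t\upsilon+C\int_t^{T+1}\Big(\int_0^tk(r-s)z(s)\,ds\Big)^2dr+CR_{T+1}(t).$$
The same cut-off with $t=2$, applied to the pair $(y,u)=(1,0)$, gives $A(0)\le CR_{T+1}(2)$. This covers $t<2$.

After extending $\upsilon$ by zero, (6) and (13) therefore hold with $\varepsilon_0=0$ and $T+1$ in place of $T$. Remark 2 and Theorem 2 give $A(t)\le CR_{T+1}(t)$, and hence the upper bound in (23).

For the lower bound, test (22) with $\phi(r/T)$, where $0\le\phi\in C_c^\infty(1/2,1)$ and $\phi\ne0$. Integration by parts and Young's inequality give
$$c\,T^{1-\beta}\le C\,T^{1/2}A(T/2)^{1/2}+C\,T^{1/2-\beta}A(0)^{1/2}.$$
Since $A(0)=o(T)$, the last term is $o(T^{1-\beta})$, and (23) follows.

Thus the property in Definition 1 fails for every $\beta\in(0,1)$, and $A(T/2)\to0$ if and only if $\beta>1/2$. This shows that the integrability of $\varphi_0$ in Corollary 2 cannot be dropped. ♦

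## 5. Conclusion

Interior decay does not require the semigroup property. Under strict dissipativity and cheap control with memory, the rate is governed by the memory and the prehistory. It is exponential if both fade exponentially, and it follows their decay in the subexponential case. For quadratic costs and monotone integrable majorants, $o(1/T)$ is the best general estimate.

Our estimates are integral estimates for problems in which the optimal solution stays near the turnpike up to the terminal time. Pointwise bounds with the rate $\rho$ and problems with a leaving arc are not treated here. The delays are part of the model, so robustness against unmodelled delays in the implementation remains a separate question.
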